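\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PRD}{\mathrm{PRD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\cS}{\mathcal{S}}

\title{Pareto-Optimal Online Ad Allocation with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online ad allocation algorithm with a prediction has to balance its robustness, measured against the offline optimum, and its consistency, measured against the prediction. The best possible trade-off has been open since the work of \citet{mahdian07}. We give an algorithm that attains it for large budgets, up to any $\epsilon>0$ and over the whole range of robustness. The algorithm is deterministic, takes polynomial time for fixed $\epsilon$, and applies to Ad Words, Display Ads and the generalized assignment problem (GAP). Its guarantees cannot be improved by more than $\epsilon$ even for vertex-weighted $b$-matching, and even by randomized algorithms with unlimited running time. Hence all four problems have the same optimal trade-off. We show that this curve can be computed to any precision and that, between the endpoints, it lies strictly above the best published guarantee. The proof reduces the online problem to a game of constant size by embedding an adversary's uncertainty about the prediction in a simple random walk.
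\end{abstract}

\section{Introduction}

An advertising platform must assign each impression to an advertiser before it knows which impressions will follow. The standard models form a hierarchy \citep{mehta13}. Vertex-weighted $b$-matching is a special case of both Ad Words \citep{mehta07} and Display Ads, and these are special cases of the generalized assignment problem (GAP) \citep{feldman09}. With large budgets, the optimal competitive ratio is $1-\frac1e$ throughout the hierarchy.

Platforms also have forecasts. \citet{mahdian07} asked how much of the value of a predicted allocation an Ad Words algorithm can secure while keeping a worst-case guarantee. \citet{spaeh23} raised the same question for Display Ads and GAP and gave the first algorithms for them. Better guarantees have since been found for vertex-weighted matching and Ad Words \citep{choo25,lindermayr26}, but they do not meet the known impossibility results. A tight answer is known when the input arrives in only two batches \citep{jin22}. In the online setting, to our knowledge, no optimal algorithm was known for any of the four problems. It was also unknown whether the more general problems force a worse trade-off.

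\paragraph{Our Contributions}
We give a polynomial-time approximation scheme for the optimal trade-off (Theorem~\ref{thm:main}). Whenever any algorithm achieves robustness $R$ and consistency $C$ for vertex-weighted $b$-matching, our algorithm achieves $R-\epsilon$ and $C-\epsilon$ for GAP with budgets of size $\Omega(1/\epsilon^2)$. So the whole hierarchy has a single Pareto frontier, and a finite linear program locates it to any precision (Corollary~\ref{cor:same}). We also show that this frontier is strictly above the curve of \citet{lindermayr26} for every $0<R<1-\frac1e$ (Theorem~\ref{thm:strict}). For small enough $\epsilon$, our algorithm therefore improves on the published guarantees for all four problems. We do not obtain a closed formula for the frontier.

\subsection{Preliminaries}

\paragraph{Problem Definition}
In GAP, advertisers $a$ with budgets $B_a$ are given in advance. An arriving impression $t$ reveals a value $w_{at}\ge0$ and a size $u_{at}>0$ for every $a$, and is assigned to at most one advertiser at once. We maximize the total value of the impressions that the advertisers keep, where $a$ can keep a total size of $B_a$. Budgets are \emph{$B$-large} if $u_{at}\le B_a/B$ for all $a,t$.

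\paragraph{Free Disposal Model}
As in \citet{feldman09}, an advertiser may permanently drop an impression to make room for another.

\paragraph{Related Problems}
Display Ads is the case $u_{at}=1$. Vertex-weighted $b$-matching further requires $w_{at}\in\{0,w_a\}$ for a known weight $w_a$. Ad Words is the case $u_{at}=w_{at}$. In Ad Words, the impression that exhausts a budget usually counts in part. This makes no difference here, since our algorithm competes with the fractional values of its benchmarks.

\paragraph{Algorithms with Predictions}
Each impression $t$ comes with a predicted advertiser $\PRD(t)$, which may be none. The predictions form a feasible solution of value $\PRD$. An algorithm has \emph{robustness} $R$ and \emph{consistency} $C$ if
\[
\E[\ALG]\ge\max\{R\cdot\OPT,\;C\cdot\PRD\}
\]
on every instance. A pair $(R,C)\in[0,1]^2$ is \emph{achievable} for a problem if, for every $\epsilon>0$, there are a number $B$ and an online algorithm with robustness $R-\epsilon$ and consistency $C-\epsilon$ for $B$-large budgets. This algorithm may be randomized and arbitrarily slow.

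\subsection{Related Work}

\paragraph{Online Ad Allocation with Predictions}
\citet{spaeh23} modify the exponential averaging algorithm of \citet{feldman09}. At $R=\frac12$ and with large budgets, their consistency for Display Ads and GAP is about $0.71$. For fractional vertex-weighted matching and Ad Words, \citet{choo25} improve on \citet{mahdian07}, and \citet{lindermayr26} obtain $C=1+R+\ln(1-R)$, which is about $0.81$ at $R=\frac12$. \citet{jin22} prove that the frontier for two-stage vertex-weighted matching is $\sqrt{1-R}+\sqrt{1-C}=1$. \citet{choo25} derive further impossibility results for the online problem from a factor-revealing LP.

\paragraph{Worst-Case Algorithms}
The bound $1-\frac1e$ originates with \citet{karp90}. Without large budgets the optimal ratios are unknown even in the absence of predictions. For Display Ads the ratio is at least $0.6$ \citep{farhadi26}, and for Ad Words it is strictly below $1-\frac1e$ \citep{panigrahi26}.

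\paragraph{Approximation Schemes}
\citet{gunther13} introduced approximation schemes for optimal competitive ratios, in the context of scheduling. Our result is of this type. It combines several standard tools: the decomposition of free disposal into value levels \citep{devanur16}, online gradient steps \citep{zinkevich03}, posterior martingales in games of incomplete information \citep{aumann95}, Skorokhod's embedding, and the martingale dual of optimal stopping \citep{rogers02}.

\section{Our Algorithm}\label{sec:algo}

We present a fractional algorithm with additive error $O(\eta)$, where $1/\eta\ge12$ is an integer. It assumes that the fractional optimum is at most $1$. Appendix~\ref{app:main} removes this assumption and rounds the allocation. Until then, $\OPT$ denotes the fractional optimum.

\paragraph{Resources}
Cut the positive axis at the ratios $w_{at}/u_{at}$ of advertiser $a$. Each bounded interval $I$ gives a \emph{resource} $r$ of $a$ with capacity $c_r=B_a|I|$. Let $s_{rt}=u_{at}|I|$ if $I$ lies below $w_{at}/u_{at}$, and $s_{rt}=0$ otherwise. A fractional allocation $x$ puts the \emph{load} $\sum_t s_{rt}x_{at}$ on $r$. Keeping the best ratios first gives it the value
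\begin{equation}\label{eq:value}
\sum_r\min\{c_r,\text{load of }r\}.
\end{equation}
Since $u_{at}\le B_a$, we have $\sum_{r\text{ of }a}s_{rt}=w_{at}\le\OPT\le1$. When a new ratio splits an interval, we divide all data of that resource proportionally. The analysis can therefore use the final resources throughout.

\paragraph{The Price Game}
The algorithm consults a strategy for a finite game. Its \emph{prices} are $1,\theta,\dots,\theta^m,0$, where $\theta=1-\eta$ and $m$ is least with $\theta^m\le\eta$. Consecutive prices differ by at most $\eta$. Set
\[
M=\frac2\eta,\qquad \kappa=\frac{\eta^2}{32},\qquad h_*=\kappa^{4/\kappa^2},\qquad \delta=\frac{\eta h_*^2}{4},\qquad N=\frac4\delta .
\]
An \emph{offer type} consists of a phase in $\{1,\dots,N\}$, a price, and a bit that says whether the offer is \emph{marked}. There are $\ell=2N(m+2)$ types. A \emph{record} is a sequence of distinct types, each paired with a multiple of $\eta/(M\ell)$ in $[0,1]$. The records form a finite tree $\cS$ under extension. The game has $n=M/\gamma$ \emph{agents}, each of mass $\gamma=\eta\delta/(\ell|\cS|)$.

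An input has $J\le N$ phases. The start of a phase is announced, and then offers of that phase are made to agents one at a time. An agent gets each type at most once and at most one marked offer overall. A \emph{plan} $x$ buys an amount $x_o\ge0$ at each offer $o$, with a total of at most $1$ per agent. If $p_o$ is the price of $o$, the value of the plan is
\[
\val(x)=J\delta+\gamma\sum_o(1-p_o)x_o .
\]
We call the second term its \emph{surplus}. A plan is \emph{affordable} if its spending $\gamma\sum_op_ox_o$ is at most $\delta$ in every phase. An input is legal only if the plan that buys exactly the marked offers, in full, is affordable. Let $P$ be the value of this plan, and let $O$ be the largest value of an affordable plan.

A \emph{strategy} builds a plan deterministically and online, without knowing when the input ends. Its plan need not be affordable. It is \emph{good} for $(R,C)$ if
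\[
\val(x)\ge\max\{R\cdot O,\;C\cdot P\}-\eta
\]
on every legal input. There are finitely many inputs, so a linear program finds a good strategy or shows that none exists. We then cancel all purchases at price $1$ and round the others down to multiples of $\eta/(M\ell)$. This loses at most another $\eta$, and it makes every agent's history a record.

\paragraph{Particles and Gates}
Each resource $r$ sets aside a \emph{reserve} of capacity $\eta c_r$, which is filled first. Once the reserve is full, the remaining capacity becomes a continuum of \emph{particles} of total mass $(1-\eta)c_r$, all with the empty record. We store only the mass of each record at each resource.

The particles imitate the agents. The empty record is \emph{live}. Any other record becomes live once particles of mass $\ell\gamma$, counted over all resources, have entered it. These first particles are \emph{frozen}: they keep their purchases and never move again.

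We maintain a \emph{gate} for every live record $v$ and every type of the current phase that may extend $v$. To open the gate, we take an agent with record $v$, make it this offer in the game, and read the strategy's purchase $x$. A particle that passes the gate appends the type and $x$ to its record, and \emph{buys} load $x$ per unit of mass. After mass $\gamma$ has passed, we open the gate afresh with another agent.

\paragraph{Algorithm Overview}
Algorithm~\ref{alg:main} cuts each impression into slices of size $\xi=\eta^2\delta$ and splits each slice between two steps. Every resource has a posted price $\beta_r$. If $\beta_r<1$, then every unfrozen particle of $r$ has passed an unmarked gate of price $\beta_r$ in the current phase.

\emph{Prediction step.} We allocate $(1-\sigma)\xi$ of $t$ to $\PRD(t)$. Each resource $r$ of this advertiser thus receives a $(1-\sigma)$-share of the predicted load $\xi s_{rt}$. We go through the predicted load continuously and give each unit a price.
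\begin{enumerate}
\item While the reserve is not full, our share goes into the reserve and the price is $1$.
\item After that, we pair predicted load with an equal mass of unfrozen particles of $r$ that have had no marked offer, and send them through marked gates. The price is that of the gate used. We use the gate of price $0$ if its purchase is at most $1-\sigma$. Otherwise, since the purchase at price $1$ is zero, two consecutive prices have purchases $x\le1-\sigma<x'$. We mix these two gates so that the average purchase is $1-\sigma$.
\item If no such particle is left, the remaining load is ignored and has price $0$.
\end{enumerate}
The step returns the total price $f$ of the predicted load.

\emph{Greedy step.} We allocate $\sigma\xi$ of $t$ continuously, always to an advertiser with the largest \emph{bid} $\sum_{r\text{ of }a}s_{rt}\beta_r$. A resource uses its incoming load first to fill the reserve. It then sends its unfrozen particles through the unmarked gates for the next price below $\beta_r$, and supplies their purchases from the incoming load. When all have passed, $\beta_r$ drops to that price. Load is left unused only if $\beta_r=0$. The step returns $z$, the integral of the largest bid over the allocated amount, divided by $\sigma$.

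\begin{algorithm}[t]
\caption{Allocation by Imitation}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a good strategy for the price game
\FORALL{arriving impressions $t$ and each of the $1/\xi$ slices of $t$}
\IF{no phase is open}
\STATE Open a phase in the game; set $Z\gets0$, $F\gets0$, and $\beta_r\gets1$ for all $r$
\ENDIF
\STATE $\sigma\gets\min\{1,\max\{\eta,(Z-F)/(\eta\delta)\}\}$, rounded up to a multiple of $\eta$
\STATE Run the prediction step and set $F\gets F+f$
\STATE Run the greedy step and set $Z\gets Z+z$
\STATE Close the phase if $\max\{Z,F\}\ge(1-2\eta)\delta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Intuition for our Algorithm}
At given prices, the value of an allocation is the cost of the impressions plus the advertisers' surplus. The price game forgets the graph and remembers only how much money changes hands in each phase. This helps the optimum, which may now move money between impressions of one phase. The quantities $Z$ and $F$ bound what the optimum and the prediction spend, and the choice of $\sigma$ makes the algorithm spend almost the larger of the two. The main work is to show that a constant number of phases leaves the optimum with almost no advantage.

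\begin{thm}\label{thm:main}
There is a procedure that, given rational $R,C\in[0,1]$ and $\epsilon\in(0,1)$, does one of the following.
\begin{enumerate}
\item It correctly reports that $(R,C)$ is not achievable for vertex-weighted $b$-matching.
\item It outputs a deterministic polynomial-time online algorithm for GAP such that, whenever budgets are $16/\epsilon^2$-large,
\[
\ALG\ge\max\{(R-\epsilon)\cdot\OPT,\;(C-\epsilon)\cdot\PRD\}.
\]
\end{enumerate}
\end{thm}

The achievable pairs of a problem form a closed and downward-closed set. Running the procedure on a grid of pairs gives the following.

\begin{cor}\label{cor:same}
Vertex-weighted $b$-matching, Ad Words, Display Ads and GAP have the same set of achievable pairs. This set is unchanged if algorithms must be deterministic and run in polynomial time. It can be computed to within any given Hausdorff distance.
\end{cor}

\begin{thm}\label{thm:strict}
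For every $0<R<1-\frac1e$ there is a $C>1+R+\ln(1-R)$ such that $(R,C)$ is achievable for all four problems.
\end{thm}

\paragraph{Comparison to Prior Work}
The robustness proofs of \citet{spaeh23} and \citet{choo25} fix the dual variable of an impression when it arrives. Our benchmark $O$ has one constraint per phase, which amounts to rescaling the dual variables of each phase in hindsight. For a fixed number of impressions and finitely many possible values, a linear program over all inputs already gives an optimal algorithm. The size of our program depends on $\epsilon$ alone.

\section{Analysis}

We first show that a good strategy makes Algorithm~\ref{alg:main} robust and consistent up to an additive $31\eta$. We then show that every achievable pair has a good strategy.

\paragraph{Notation}
Let $\Phi$ be the total load placed in reserves or bought by particles. It is at most the value \eqref{eq:value} of our allocation, so $\Phi\le1$. Write $\Phi=\Phi_{\rm pay}+\Phi_{\rm sur}$, where a unit bought at price $p$ adds $p$ to the first term and $1-p$ to the second. Reserves count as bought at price $1$. For a record $v$, let $\inn(v)$ be the mass of particles and $k(v)$ the number of agents that have ever had this record.

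\begin{lem}\label{lem:sim}
The algorithm can always open its gates, and it produces a legal input of the game. For every nonempty record $v$,
\begin{equation}\label{eq:track}
\inn(v)\le\gamma k(v)\le\inn(v)+\gamma .
\end{equation}
At the end, $\Phi\ge\max\{R\cdot O,\;C\cdot P\}-29\eta$.
\end{lem}

\begin{proof}
The arguments apply at every moment of the run, so they also show that the next move is legal.

\emph{Gates.} All gates leading to $v$ belong to one parent record and one type. All but the latest have passed mass exactly $\gamma$, which gives \eqref{eq:track}. At most $\inn(v)-\ell\gamma$ mass has left a live nonempty record $v$. Hence at most $\ell+(\inn(v)-\ell\gamma)/\gamma\le k(v)$ gates have been requested at $v$, and an agent is available. The full reserves have total capacity at most $\Phi\le1$, so the particles have mass at most $1/\eta$. The empty record thus needs at most $\ell+1/(\eta\gamma)\le n$ agents.

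\emph{Marked offers.} Each slice has $z,f\le\xi$, so $Z,F\le(1-\eta)\delta$ always. The marked offers of a phase cost at most $F+\gamma|\cS|\le\delta$ by \eqref{eq:track}.

\emph{Payments.} In the greedy step, each resource with $\beta_r>0$ uses all of its incoming load at a price of at least $\beta_r-\eta$. In the prediction step, predicted load of positive price yields, on average, a $(1-\sigma)$-share of purchases, and two gates that we mix differ in price by at most $\eta$. Summing over all slices,
\begin{equation}\label{eq:pay}
\Phi_{\rm pay}\ge\sum\bigl(\sigma z+(1-\sigma)f\bigr)-\eta .
\end{equation}
Fix a phase, and let $\psi(d)=\min\{1,\max\{\eta,d/(\eta\delta)\}\}$. This function is $1/(\eta\delta)$-Lipschitz, and $\sigma$ is within $\eta$ of its value at the current $Z-F$. We also have $|z-f|\le\xi$ and $\sum|z-f|\le2\delta$. With the final $Z$ and $F$ of the phase,
\[
\sum\bigl(\sigma z+(1-\sigma)f\bigr)=F+\sum\sigma(z-f)
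\ge F+\int_0^{Z-F}\!\psi-\frac{\xi}{\eta}-2\eta\delta
\ge\max\{Z,F\}-4\eta\delta .
\]
Every closed phase therefore adds at least $(1-6\eta)\delta\ge\delta/2$ to the sum in \eqref{eq:pay}. As $\Phi_{\rm pay}\le1$, this gives $J\le1+2(1+\eta)/\delta\le N$. It also gives $\Phi_{\rm pay}\ge(1-6\eta)(J-1)\delta-\eta\ge J\delta-26\eta$.

Finally, by \eqref{eq:track} the strategy's surplus is at most $\Phi_{\rm sur}+\gamma|\cS|\le\Phi_{\rm sur}+\eta$. So $\Phi\ge\val(x)-27\eta$ for its plan $x$, and $\val(x)\ge\max\{R\cdot O,C\cdot P\}-2\eta$.
\end{proof}

\paragraph{Robustness}
We claim that $O\ge\OPT-2\eta$. Fix an optimal allocation and deliver its share of each slice at the end of that slice. Give each unit of load the current price $\beta_r$ of its resource. Bids only fall during a greedy step, so the units of one slice cost at most $z$, and those of one phase cost at most $\delta$.

We \emph{count} every unit of price $1$. We match a unit of smaller price to a previously unmatched particle of its resource, as long as one exists, and count it if this particle is never frozen. At resource $r$, the units that have price $1$ or are matched amount to at least $(1-\eta)\min\{c_r,\text{load}\}$. The frozen mass is at most $\ell\gamma|\cS|\le\eta$. So the counted units have mass at least $\OPT-2\eta$.

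The particle of a counted unit has passed a gate with the same price in the same phase. Let $y(v)$ be the counted mass for which this gate led to record $v$. Each particle is used once, so the sum of $y$ over the subtree of any nonempty $v$ is at most $\inn(v)\le\gamma k(v)$. Working upwards from the leaves of $\cS$, we can distribute $y(v)$ among the agents that had record $v$, giving no agent more than $\gamma$ in total. This defines an affordable plan. The counted mass equals its total price, at most $J\delta$, plus the surplus of this plan. This proves the claim.

\paragraph{Consistency}
We claim that $P\ge\PRD-2\eta$. Count the predicted load in cases 1 and 2 of the prediction step. Case 3 occurs at a resource only when all its particles are frozen or have had a marked offer. So the counted mass is at least $(1-\eta)\PRD-\eta$. Its total price is at most $J\delta$. By \eqref{eq:track}, the sum of $1-p$ over the counted units is at most the surplus of the marked offers. This proves the claim.

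With Lemma~\ref{lem:sim}, the two claims give
\begin{equation}\label{eq:additive}
\Phi\ge\max\{R\cdot\OPT,\;C\cdot\PRD\}-31\eta .
\end{equation}

\paragraph{Optimality}
A \emph{divisible instance} is a fractional instance of vertex-weighted $b$-matching. Advertisers have real capacities, and each arrival has a real supply, a set of neighbors, and a predicted split among them. We attach a hidden \emph{label} $L\in\{0,1\}$ that says which guarantee is tested. Consider the following property of $(R,C)$.
\begin{quote}
$(\star)$ For every finitely supported distribution of labeled divisible instances, some fractional online algorithm that knows the distribution has
$\E[\ALG]\ge\E[(1-L)R\cdot\OPT+LC\cdot\PRD]$.
\end{quote}
Every pair that is achievable for vertex-weighted $b$-matching satisfies $(\star)$. To see this, multiply all capacities, supplies and predicted shares by a large number and round down. Run the given algorithm, count only the impressions that an advertiser receives until it is full, and scale the expected allocation back. This proves the inequality up to an arbitrarily small error. The best fractional algorithm for a distribution solves a finite LP, so the error can be removed.

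\begin{lem}\label{lem:opt}
If $(R,C)$ satisfies $(\star)$, then the price game has a good strategy for every $\eta$.
\end{lem}

The proof is in Appendix~\ref{app:opt}. It turns a hard distribution for the game into a hard distribution of instances. To replace the budget of a phase by the supplies of single impressions, we superimpose many copies of the input with random delays. The copies must share one label, and independent copies with a common label would reveal it too early. We therefore embed the posterior probability of the label in a random walk, and let the copies share a coarse version of this walk. They then reveal only its next step. A pigeonhole argument finds a step size for which this knowledge is almost worthless.

\section*{Conclusion}

With large budgets, the four standard ad allocation problems have one optimal trade-off between robustness and consistency, and a deterministic polynomial-time algorithm attains it up to any $\epsilon$. \textbf{Limitations:} The price game is far too large to solve in practice, so we report neither experiments nor numerical values of the frontier. A closed form for the frontier and a practical dependence on $\epsilon$ remain open.

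\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:opt} (Optimality)}\label{app:opt}

The strategies form a polytope, on which the value for each input is linear. Fix a distribution with rational probabilities on pairs of a legal input and a label $L$. Let $W=(1-L)R\cdot O+LC\cdot P$. For each agent, consider the problem of stopping at no more than one of its offers, with reward $1-p$, while watching the whole input. Let $V$ be the optimal expected reward, averaged over the agents. Using these stopping rules gives a strategy of expected value $\delta\E[J]+MV$. By the minimax theorem and continuity, it suffices to show that this is at least $\E[W]-\eta$.

With probability $\frac12$, replace the input by the empty input, with a label drawn so that $\Pr[L=1]=\frac12$ overall. This halves $\E[J]$, $V$ and $\E[W]$. So we may assume $\Pr[L=1]=\frac12$, and we have to prove
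\begin{equation}\label{eq:goal}
\E[W]\le\delta\E[J]+MV+\eta/2 .
\end{equation}

\paragraph{Embedding in a Random Walk}
Reveal the input one phase announcement or offer at a time, and finish with an end symbol that carries $L$. The posterior probability $\lambda$ of $L=1$ is a martingale with finitely many rational values. Choose an integer $d$ such that these values and $h_*$ are multiples of $1/d$.

Given the past, the next symbol has a distribution under which the new posterior has mean $\lambda$. The extreme points of the set of such distributions have at most two symbols in their support. We can therefore generate the next symbol as follows. First draw an extreme point from a suitable mixture. If it has one symbol, output that symbol. If it has two, run a simple random walk with steps $\pm1/d$ from $\lambda$ until it hits one of their two posteriors, and then output the corresponding symbol.

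At time $0$, we also draw a uniform agent $i$. Call the whole process the \emph{experiment}. Each draw, walk step and output takes one time step. Let $\mathcal F_j$ be the history at time $j$ and $\lambda_j$ the position of the walk. Right after an output, the extra history says nothing more about the remaining symbols. Taken together, the walk steps form a simple random walk from $\frac12$ that is absorbed at $L$.

Let $h=\kappa^{2s}$ for some $s\in\{1,\dots,2/\kappa^2\}$, so that $h\ge h_*$. Set $G_0=\frac12$. \emph{Epoch} $k$ starts with the walk at $G_{k-1}$ and ends when the walk first reaches $G_{k-1}\pm h$. We call this endpoint $G_k$. After absorption there is one last epoch, with $G_k=G_{k-1}$. The coarse walk $G$ determines $L$, and the expected number of epochs is $1/(4h^2)+1\le1/h^2$. By the strong Markov property:
\begin{equation}\label{eq:markov}
\text{given $G_k$, the later steps of $G$ are independent of the first $k$ epochs.}
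\end{equation}
A \emph{peeking rule} buys amounts $x_o$ of total at most $1$ at the offers to agent $i$. At a time $j$ in epoch $k$, it may use both $\mathcal F_j$ and $G_k$.

\begin{lem}\label{lem:peek}
For some choice of $s$, every peeking rule has $\E\sum_o(1-p_o)x_o\le V+4\kappa$.
\end{lem}

\begin{proof}
Consider the stopping problem of agent $i$ on the original sequence of symbols. Let $Y\in[0,1]$ be its value process (the Snell envelope), which ends at $0$. Write $Y=U-A$, where $U$ is a martingale and $A$ is predictable and nondecreasing with $A_0=0$. Then $U_\infty=A_\infty$ and $\E[U_0]=V$. Moreover,
\[
\E[A_\infty^2]\le2\,\E\sum_b(A_b-A_{b-1})(A_\infty-A_{b-1})=2\,\E\sum_b(A_b-A_{b-1})Y_{b-1}\le2 .
\]
Extend $U$ to the experiment by $U_j=\E[U_\infty\mid\mathcal F_j]$. This martingale is bounded and nonnegative, it is at least $1-p_o$ at each offer $o$ to $i$, and it does not depend on $h$. Its increments $\Delta U_j=U_{j+1}-U_j$ satisfy $\E\sum_j(\Delta U_j)^2\le2$.

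A peeking rule is a mixture of peeking stopping rules $\tau$, so it suffices to bound $\E[U_\tau]-V$. For $j$ in an epoch $k$ before absorption, the probability of $G_k=G_{k-1}+h$ given $\mathcal F_j$ is $q_j=(\lambda_j-G_{k-1}+h)/(2h)$. Its next increment is $\Delta q_j=\Delta\lambda_j/(2h)$. Let $I_j^+$ and $I_j^-$ be the indicators of $\tau>j$ for the two possible values of $G_k$. Both are $\mathcal F_j$-measurable. With $e_j=I_j^+-I_j^-$, and $e_j=0$ after absorption,
\begin{equation}\label{eq:gain}
\E[U_\tau]-V=\E\sum_j\mathbf 1[\tau>j]\,\Delta U_j=\E\sum_je_j\,\Delta U_j\,\Delta q_j .
\end{equation}

We have $e_j\ne0$ only if, for one of the two signs, the rule would have stopped in the current epoch at a time $j'\le j$. Given $\mathcal F_{j'}$, the expected sum of $(\Delta q)^2$ over the rest of this epoch is $q_{j'}(1-q_{j'})$. This is at most the conditional probability that the sign is the true one, in which case the rule does stop at $j'$. Summing over epochs and signs gives $\E\sum_j|e_j|(\Delta q_j)^2\le1$.

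Now split the steps with $\Delta q_j\neq0$ in \eqref{eq:gain} by the ratio $|\Delta U_j|/|\Delta q_j|$. Steps with ratio at most $\kappa$ contribute at most $\kappa$. Steps with ratio above $1/\kappa$ contribute at most $\kappa\,\E\sum_j(\Delta U_j)^2\le2\kappa$. The remaining steps satisfy
\[
\tfrac12\kappa^{1-2s}<|\Delta U_j|/|\Delta\lambda_j|\le\tfrac12\kappa^{-1-2s}.
\]
These ranges are disjoint for the $2/\kappa^2$ choices of $s$. So for some $s$, independent of the rule, the expected sum of $(\Delta U_j)^2$ over such steps is at most $\kappa^2$. By Cauchy--Schwarz, they contribute at most $\kappa$.
\end{proof}

\paragraph{The Instance}
Fix $h$ as in Lemma~\ref{lem:peek}. Let $\nu_k$ be one plus the number of phases announced in epoch $k$, and let $\nu_k=0$ if there is no such epoch. An affordable plan spends at most $\delta\nu_k$ in epoch $k$. Set $Q_k=\delta\,\E[\nu_k\mid G]$. By \eqref{eq:markov}, $Q_k$ depends only on $G_0,\dots,G_k$. Also,
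\begin{equation}\label{eq:money}
\sum_kQ_k\ge\delta\,\E[J\mid G]\qquad\text{and}\qquad\E\sum_kQ_k\le\delta\E[J]+\delta/h^2 .
\end{equation}

Let $T,S,H$ be large integers. Draw $G$, and then draw $H$ independent copies of the experiment conditioned on $G$. They all have the same label. We build a divisible instance with this label.
\begin{itemize}
\item Each copy draws a uniform \emph{delay} $u$ and \emph{scale} $v$ from $\{1,\dots,S\}$, independently. It becomes an advertiser of weight $\theta^v$ and capacity $M/(H\theta^v)$.
\item For $k\le T$ and $j,e\in\{1,\dots,S+\ell\}$ there is an arrival $(k,j,e)$ with supply $Q_k/(S^2\theta^e)$. Arrivals come in lexicographic order. For the analysis, each unit of this supply has \emph{cost} $\theta^e$.
\item Suppose that the $b$-th offer to a copy's agent $i$ is made in epoch $k\le T$. If its price is $\theta^c$, the copy's advertiser is a neighbor of arrival $(k,u+b,v+c)$. If its price is $0$, the advertiser gets a private arrival just before $(k,u+b,1)$, with cost $0$ and supply equal to its capacity.
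\item For every $e$ there is a \emph{dummy} advertiser of weight $\theta^e$. It is a neighbor of all arrivals $(k,j,e)$ and has room for all of them.
\end{itemize}
The total cost of all supply is $Q=(1+\ell/S)^2\sum_{k\le T}Q_k$. At the arrival for offer $o$, the cost is $p_o$ times the advertiser's weight. Suppose that an allocation fills an $x_o$-fraction of the advertiser's capacity there. Its value is then at most
\begin{equation}\label{eq:decomp}
Q+\frac MH\sum_{\text{copies}}\sum_o(1-p_o)x_o ,
\end{equation}
with equality if all remaining supply of positive cost goes to the dummies.

\paragraph{The Benchmarks}
Choose an affordable plan $y$ for each input of the game. Let each advertiser request a $y_o$-fraction of its capacity at the arrival for $o$. An offer of epoch $k$ is sent to a given arrival $(k,j,e)$ with probability at most $1/S^2$. The agent is uniform and $M/n=\gamma$. Hence, given $G$, the expected cost of the requests at this arrival is at most $Q_k/S^2$, which is the cost of its supply.

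Serve the requests while the supply lasts, and give the rest to the dummy. Given $G$, the copies are independent, so the expected unserved amount tends to $0$ as $H\to\infty$. For the plan that buys the marked offers, we take this allocation as the prediction. For a plan of value $O$, it gives a lower bound on $\OPT$. The resulting distribution of labeled instances has finite support. Let $H\to\infty$, and then $S,T\to\infty$. Since $G$ determines $L$, \eqref{eq:money} and \eqref{eq:decomp} give
\begin{equation}\label{eq:bench}
\E[(1-L)R\cdot\OPT+LC\cdot\PRD]\ge\E[W]-o(1).
\end{equation}

\paragraph{The Online Algorithm}
Fix an online algorithm and one copy. By \eqref{eq:markov}, the other copies can be generated epoch by epoch, with their first $k$ epochs depending only on $G_0,\dots,G_k$ and on independent random seeds. Condition on these seeds and on all delays and scales.

The offers of the fixed copy appear in their original order. Consider one that is made at time $j$ in epoch $k$. Everything that the algorithm has seen up to and including the corresponding arrival, with supplies and predictions, is determined by this copy's $\mathcal F_j$ and by $G_k$. So the algorithm's allocation to this advertiser is a peeking rule. Lemma~\ref{lem:peek}, \eqref{eq:money} and \eqref{eq:decomp} give
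\[
\E[\ALG]\le\delta\E[J]+\delta/h^2+M(V+4\kappa)+o(1).
\]
We have $\delta/h^2\le\eta/4$ and $4\kappa M=\eta/4$. Together with $(\star)$ and \eqref{eq:bench}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $R\le\epsilon$, we output the algorithm that follows the prediction. Otherwise let $D=\lceil16/\epsilon^2\rceil$ and $\eta=D^{-D}/31$, and solve the linear program of the price game. If it has no good strategy, then $(R,C)$ is not achievable by Lemma~\ref{lem:opt}. Suppose that it has one.

\paragraph{Unknown Scale}
By rescaling \eqref{eq:additive}, for each $\Lambda$ we have an algorithm with additive error $D^{-D}\Lambda$ on inputs with $\OPT\le\Lambda$. For an offset $s\in\{0,\dots,D-1\}$, consider the thresholds $D^{iD+s}$ with $i\in\mathbb Z$. When an impression arrives, compute the fractional optimum including this impression, and let $\Lambda$ be the least threshold that is at least this optimum. (We skip impressions while the optimum is $0$.) If $\Lambda$ has changed, start a fresh run of Algorithm~\ref{alg:main} with scale $\Lambda$ from this impression on.

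Let $\Lambda_s$ be the largest threshold of offset $s$ below the final $\OPT$. The impressions before the last restart have optimum at most $\Lambda_s$, and the last run has error at most $\Lambda_s$. The value \eqref{eq:value} is monotone and subadditive, so the total error against either benchmark is at most $2\Lambda_s$.

We use the average of the $D$ allocations. The $\Lambda_s$ are distinct powers of $D$ below $\OPT$, so they sum to at most $2\,\OPT$. By concavity of \eqref{eq:value}, the average has value
\[
\Phi^*\ge\max\{R\cdot\OPT,\;C\cdot\PRD\}-\tfrac{\epsilon^2}{4}\OPT .
\]
As $R>\epsilon$, we have $\Phi^*\ge\frac\epsilon2\OPT$, so the error is at most $\frac\epsilon2\Phi^*$. Hence $\Phi^*\ge(1-\frac\epsilon2)\max\{R\cdot\OPT,C\cdot\PRD\}$.

\paragraph{Rounding}
Let $B=16/\epsilon^2$ and $\rho=\epsilon/8$. For an advertiser $a$ and a level $y>0$, let $X_{ay}$ be the size that is fractionally allocated to $a$ with ratio at least $y$, capped at $(1-\rho)B_a$. We also keep a counter $K_{ay}$, initially $0$. Suppose that impression $t$, with $x_{at}>0$, raises $X_{ay}$ by $\phi x_{at}u_{at}$, where $\phi\in[0,1]$. If we assign $t$ to $a$, we add $\phi u_{at}$ to $K_{ay}$. Define
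\[
\Psi=\sum_a\int_0^\infty\Bigl(K_{ay}-\frac{(K_{ay}-X_{ay})^2}{4\rho B_a}\Bigr)dy .
\]
If $t$ were assigned at random with probabilities $x_{at}$, the increment of $K_{ay}$ would have mean $\Delta X_{ay}$ and variance at most $(B_a/B)\Delta X_{ay}$. We choose the outcome of this lottery that maximizes $\Psi$. At the end,
\[
\Psi\ge\Bigl(1-\frac1{4\rho B}\Bigr)\sum_a\int_0^\infty X_{ay}\,dy\ge(1-\epsilon/8)^2\,\Phi^* .
\]
The integrand of $\Psi$ is at most $K_{ay}-\max\{0,K_{ay}-X_{ay}-\rho B_a\}\le\min\{K_{ay},B_a\}$.

An advertiser that exceeds its budget drops impressions of lowest ratio until the rest fit. At each level $y$, it thus keeps a size of at least $\min\{K_{ay},(1-1/B)B_a\}$ with ratio at least $y$. So $\ALG\ge(1-1/B)\Psi\ge(1-\frac\epsilon2)\Phi^*$, which gives the stated guarantee.

\paragraph{Running Time}
For fixed $\epsilon$, the strategy is a table of constant size. The numbers of records, of slices per impression, and of gates per run are constant. A slice changes each resource a constant number of times between successive gate openings and price drops, and each resource has at most $m+1$ price drops in a slice. There are polynomially many resources, and the integrals in $\Psi$ are sums over them. With one LP per impression for the scale, the total time is polynomial. \qed

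\subsection{Proof of Theorem~\ref{thm:strict}}

Let $b=1+\ln(1-R)\in(0,1)$ and $g=1-R-b>0$, so that $1-g=1+R+\ln(1-R)$. We show that $(\star)$ holds with $C=1-cg$ for some $c<1$, taken so close to $1$ that $c>C$. By Lemma~\ref{lem:opt} and Appendix~\ref{app:main}, this pair is then achievable.

\paragraph{A Single Buyer}
A buyer of capacity $1$ faces an arbitrary sequence of prices $q\ge0$, at most one of which is marked. We give a rule whose purchases satisfy
\begin{equation}\label{eq:buyer}
\sum(1-q)x\ge\max\{0,\;R-\min q\},\qquad\sum(1-cq)x\ge\max\{0,\;C-cq_*\},
\end{equation}
where $q_*$ is the marked price, or $\infty$ if there is none. Let $X=\sum x$ and $f=1-R+\sum(1-q)x$. At every offer with $1-q>f$, buy the amount that raises $f$ to $1-q$. At the marked offer, then buy the least extra amount $x_*$ that makes the second inequality hold. All purchases are at prices below $1$, so \eqref{eq:buyer} holds. It remains to check that $X\le1$.

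A purchase of the first kind raises $X$ by at most the increase of $\ln f$. Until the extra purchase, we therefore have $e^{b-1}\le f\le1$ and $X\le1-b+\ln f$. This gives $\sum qx=X-f+1-R\le g$. Filling the remaining capacity at the marked offer would make $\sum(1-cq)x+cq_*\ge1-cg$, so $x_*\le1-X$. Later purchases keep $X\le1+\ln f\le1$, provided that
\begin{equation}\label{eq:safe}
x_*-\ln\bigl(1+x_*(1-q_*)/f\bigr)<b ,
\end{equation}
where $f$ is taken just before the extra purchase. As $c\to1$, the amount $x_*$ converges uniformly to its value for $c=1$, a continuous function of $(q_*,f)\in[0,1]\times[e^{b-1},1]$. By compactness, it suffices to prove \eqref{eq:safe} for $c=1$.

In that case, either $x_*=0$ or $x_*=1-(f-b)/(1-q_*)\in(0,1)$. In the second case, with $x=x_*$,
\[
1+\frac{x(1-q_*)}f=\frac{1-xb/f}{1-x}\ge\frac{1-xbe^{1-b}}{1-x}.
\]
So \eqref{eq:safe} follows from $(1-x)e^x<e^b-ebx$. For $x\le1/e$, the right side is at least $e^b-b>1\ge(1-x)e^x$. For $1/e<x<1$, minimizing over $b$ gives
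\[
e^b-ebx\ge-ex\ln x\ge e(1-x)\frac{2x}{1+x}>(1-x)e^x .
\]
The last step holds because $\frac{2x}{1+x}-e^{x-1}$ is concave, positive at $1/e$, and zero at $1$.

\paragraph{From One Buyer to $(\star)$}
Fix a distribution of labeled divisible instances, with supplies $s_t$ and capacities $B_a$. Dualize the supply constraints in the LP for the best online algorithm. This gives prices $z_t\ge0$, determined by the input up to $t$, such that the optimal value is
\[
\E\sum_ts_tz_t+\max_x\E\sum_{a,t}(w_a-z_t)x_{at},
\]
where $x$ is online, uses only edges, and obeys only the capacities. Let $\lambda_t$ be the posterior probability of $L=1$, and put $z'_t=z_t/(1-\lambda_t+c\lambda_t)$. Since $c^Lz'_t$ has conditional mean $z_t$ at time $t$, we may replace $z_t$ by $c^Lz'_t$ in both expectations.

Let each point of $[0,B_a]$ act as a single buyer that faces the prices $z'_t/w_a$ of the neighboring arrivals. Its marked offer is the arrival at which the predicted load of $a$ passes this point. If $L=0$, the first inequality of \eqref{eq:buyer} gives $\sum(w_a-z'_t)x_{at}\ge R\cdot\OPT-\sum_ts_tz'_t$. If $L=1$, the second gives $\sum(w_a-cz'_t)x_{at}\ge C\cdot\PRD-c\sum_ts_tz'_t$. Taking expectations proves $(\star)$. \qed

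\end{document}
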